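# Sampling, Transmission and Information Freshness: Optimal and Near-Optimal Policies under I.I.D. Feedback Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider status updating over a slotted erasure channel with separate constraints on the average sampling and transmission rates. For instantaneous feedback, Banerjee and Ulukus showed that the average age of information is minimized by a mixture of at most three threshold policies, given by an infinite linear program (LP). For delayed feedback, they obtained a 4-approximation. We extend their optimality results to feedback delays that are i.i.d., independent of the channel, and of known distribution. If the delays are bounded, a finite LP gives the exact optimum over all causal policies, and a mixture of at most three deterministic finite-state policies attains it. For any such delay distribution, including unbounded delays and lost feedback, a mixture of at most three deterministic policies is within a factor $1+\epsilon$ of the optimum. It is given by an LP whose size is bounded by a function of $\epsilon$ alone. Finally, if the mean delay $\bar d$ is finite, an explicit feasible policy has average age at most $(\sqrt{\Delta_0^*}+\sqrt{\bar d})^2$, where $\Delta_0^*$ is the optimum under instantaneous feedback. The coefficient of $\sqrt{\bar d}$ cannot be reduced.

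## I. Introduction

A remote monitor can act well only on recent information, and the age of information measures how recent its information is [1]. Keeping the age small takes two resources, one to acquire samples and one to send them. Feedback saves both, since it tells the sender when further attempts are pointless. When feedback is late, the sender must either wait for it or risk spending its budgets on an update that has already arrived.

We study this tradeoff for an erasure channel with success probability $q$, a sampling budget $f_s$ and a transmission budget $f_r$. The sender may keep transmitting while feedback is outstanding.

Banerjee and Ulukus [2] studied this problem under instantaneous feedback. Their $(W,R)$ policy idles until the age of the monitor reaches $W$. It then transmits until a success, and renews the packet every $R$ slots. Their main theorem [2, Theorem 9] states that an LP over all $(W,R)$ policies has an optimal solution supported on at most three of them, and that this mixture is optimal among all causal policies. They also gave an $\epsilon$-optimal finite LP, whose size depends on the system parameters, and they posed deterministic and random feedback delays as future work. A closely related two-threshold structure was found earlier by Gong et al. [3]. The single-constraint problems were solved in [4], [5].

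The closest work on delayed feedback is the sequel [6], which applies the $(W,R)$ rule to an estimate of the age. It proves a 4-approximation for any delay process independent of the channel, without knowledge of the delay distribution. For a fixed delay, it also finds the best mixture within its own policy class. The factor 4 is the best published guarantee against all causal policies that we know of. Other works treat stop-and-wait operation under a sampling constraint [7], sending ahead of the acknowledgment in systems with two-way delay [8]–[10], and delayed or imperfect feedback under a transmission constraint [11], [12].

We remove the assumption of instantaneous feedback from the optimality results of [2], for i.i.d. delays of known distribution. For bounded delays, we reduce the problem exactly to a finite LP and retain the three-policy structure (Theorem 1). For general i.i.d. delays, we lower the factor 4 to $1+\epsilon$, using an LP whose size is bounded independently of $q$, $f_s$, $f_r$ and the delay distribution (Theorem 2). These LPs can be very large. We therefore also adapt the policies of [2], [4] explicitly to delays of finite mean, and obtain a sharp square-root law for the cost of the delay (Theorems 3 and 4).

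Several ingredients come from earlier work. Occupation-measure LPs and the counting of policies in a mixture are standard [13]. Restoring feasibility by mixing with a strictly feasible policy is used in [2]. Our finite cost function reflects the affine behavior of the value function at large ages found in [2], [3], and our state description is close to that of [6]. Grouping adaptive decisions into blocks has a precedent in approximation schemes for the stochastic knapsack problem [14].

## II. System Model and Problem Formulation

In slot $t\ge1$, the sampler-transmitter pair chooses $a(t)=(a_s(t),a_r(t))\in\{0,1\}^2$. If $a_s(t)=1$, a fresh sample replaces the stored packet at the start of the slot. If $a_r(t)=1$, the stored packet is sent, and it is received at the end of the slot if $Z(t)=1$. The $Z(t)$ are i.i.d. Bernoulli($q$). We write $p=1-q$ and assume $0<q<1$, since feedback is unnecessary when $q=1$.

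Let $\sigma(t)$ be the last sampling slot not after $t$, with $\sigma(t)=0$ if there is none. The ages of the monitor and of the stored packet at the start of slot $t$ are
$$v_1(t)=t-\max\{\sigma(s):s<t,\ a_r(s)Z(s)=1\},\qquad v_2(t)=t-\sigma(t-1),\tag{1}$$
where $\max\emptyset=0$.

A transmission in slot $t$ produces the *report* $(t,Z(t))$, an ACK or a NACK, which arrives at the end of slot $t+d(t)$. Until then, the transmission is *pending*. Throughout the paper, the delays $d(t)$ are i.i.d. on $\{0,1,\dots\}\cup\{\infty\}$, are independent of the channel, and have a known distribution. Reports may arrive out of order, and an infinite delay is a lost report.

A causal policy $\pi$ uses its past actions, the reports received so far, and private randomness. Let $\Delta(\pi)$, $\nu_s(\pi)$ and $\nu_r(\pi)$ be the upper limits, as $T\to\infty$, of the expected averages of $v_1(t)$, $a_s(t)$ and $a_r(t)$ over $1\le t\le T$. The problem is
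$$\Delta^*=\inf\{\Delta(\pi):\ \nu_s(\pi)\le f_s,\ \nu_r(\pi)\le f_r\},\qquad 0<f_s,f_r\le1.\tag{2}$$
We write $\Delta_0^*$ for its value when $d(t)\equiv0$.

Unlike [2], [6], we permit sending an acknowledged packet, and we keep the action of sampling without sending. Neither changes $\Delta^*$. Such a transmission can be skipped and its report drawn privately, and a sample can be postponed until it is first sent.

We use two properties repeatedly.

- **(P1)** By (1), adding samples or transmissions never increases $v_1(t)$ on any sample path.
- **(P2)** Given the information of the pair, the outcomes and delays of the pending transmissions are independent. Each outcome is Bernoulli($q$), and each delay is conditioned only on the report not having arrived.

## III. Policy Design

We first fix the scale of the optimum. Let $\eta=\min\{f_s,qf_r\}$. Let $\pi_0$ be the policy that, independently in each slot, samples with probability $\eta/4$ and, independently of this choice, transmits with probability $\eta/(4q)$.

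**Lemma 1.** *We have $\Delta^*\ge\Delta_0^*\ge\max\{1/(2\eta),1/q\}$. The policy $\pi_0$ uses at most a quarter of each budget, and $\Delta(\pi_0)\le8/\eta$.*

The proof is in Appendix A.

Now suppose that $d(t)\le d_{\max}<\infty$. The *confirmed age* $v_c(t)$ is defined like $v_1(t)$, but counts only the successes whose ACK has arrived. Set
$$K=\left\lceil\frac{32}{q\eta^2}\right\rceil,\qquad B=K+\left\lceil Kp^{-d_{\max}}\right\rceil.\tag{3}$$
We call a policy *regular* if it samples and transmits whenever $v_2(t)\ge K$, and transmits whenever $v_c(t)\ge B$. Regular policies define a finite decision process with the following components.

*State space:* The state $x(t)$ contains $\min\{v_c(t),B\}$ and $v_2(t-d_{\max})$. For each of the last $d_{\max}$ slots, it also records whether that slot had a sample and whether it has a pending transmission. Slots $s\le0$ count as having a sample and no transmission. Let $\mathcal X$ be the set of states reachable by regular policies. Since $v_2\le K$, we have $|\mathcal X|\le4^{d_{\max}}KB$.

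*Action space:* The state determines $v_2(t)$. The admissible actions are those that obey the two rules of regularity.

*Cost:* Let $\psi(v)=v$ for $v<B$, and $\psi(v)=B+p/q$ for $v\ge B$. The cost $C(x(t))$ is the conditional mean of $\psi(v_1(t))$ given the information of the pair. By (P2), it depends only on $x(t)$, because $v_1(t)$ is the minimum of $v_c(t)$ and the ages of the packets in the successful pending transmissions.

*Transition probability:* A pending or new transmission of slot $s$ is reported at the end of slot $t$ with probability $\mathbb P(d(1)=t-s\mid d(1)\ge t-s)$. The report is an ACK with probability $q$. These events are independent across transmissions, and they determine the kernel $P_a(x,x')$.

Consider the following LP over the admissible pairs $(x,a)$:
$$\begin{aligned}\min_{y\ge0}\quad&\sum_{x,a}C(x)\,y(x,a)\\ \text{s.t.}\quad&\sum_{x,a}y(x,a)=1,\qquad\sum_a y(x',a)=\sum_{x,a}y(x,a)P_a(x,x')\quad(x'\in\mathcal X),\\ &\sum_{x,a}a_s\,y(x,a)\le f_s,\qquad\sum_{x,a}a_r\,y(x,a)\le f_r.\end{aligned}\tag{4}$$

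**Theorem 1.** *Suppose that the i.i.d. delays are bounded by $d_{\max}$. Then the value of the LP (4), which has $O\big((4/p)^{d_{\max}}q^{-2}\eta^{-4}\big)$ variables, is exactly $\Delta^*$. It is attained by selecting, at time $t=1$, one of at most three deterministic policies. Each of them chooses its action as a fixed function of a memory with values in $\mathcal X$.*

The proof is in Appendix A.

We now allow any delay distribution and seek an LP of bounded size. Fix an integer $k\ge30$ and set
$$L=\lceil7\ln k\rceil,\qquad F=\lceil L/q\rceil,\qquad J=2k^2L,\qquad M=4kLJ^2.\tag{5}$$
Let $m$ and $b$ be the largest members of $\{1,2,4,\dots\}$ such that
$$m-1\le\frac1{kJq},\qquad b-1\le\frac1{kM\eta}.\tag{6}$$
Put $\beta=\min\{m,b\}$, $n=\lceil kL/(\eta b)\rceil$ and $H=nb$.

The *block problem* runs for $n$ blocks of $b$ slots. At the start of a block, the pair idles, sends a burst, or samples and sends a burst. A *burst* is a transmission in each of the first $\beta$ slots of the block. The *block age* $\hat v(t)$ is given by (1), except that a success takes effect only at the end of its block.

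A report with delay $d$ has *class* $\lceil d/b\rceil$. A report of class $c$ from block $j$ is *released* to the policy at the end of block $j+c$. This is never before its arrival, and is at most $2(b-1)$ slots after it.

The *status* of a burst is "acknowledged" once one of its ACKs has been released. Before that, the status is the number of its released NACKs if $\beta\le(nk)^6$, and is simply "unacknowledged" otherwise. The state at block $j$ lists the earlier actions and the statuses of the earlier bursts.

Given the state, the bursts are independent. Thus, the state and the action determine the kernel $P_{j,a}(x,x')$ and the expected sum $C_j(x)$ of $\hat v$ over block $j$. The delay distribution enters only through $\mathbb P(d(1)\le cb)$ for $0\le c<n$. With $x_1$ denoting the empty state, consider the LP
$$\begin{aligned}\min_{y\ge0}\quad&\frac1H\sum_{j,x,a}C_j(x)\,y_j(x,a)\\ \text{s.t.}\quad&\sum_a y_1(x_1,a)=1,\qquad\sum_a y_{j+1}(x',a)=\sum_{x,a}y_j(x,a)P_{j,a}(x,x')\quad(j<n),\\ &\sum_{j,x,a}a_s\,y_j(x,a)\le\Big(1-\frac4k\Big)f_sH,\qquad\beta\sum_{j,x,a}a_r\,y_j(x,a)\le\Big(1-\frac4k\Big)f_rH,\end{aligned}\tag{7}$$
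where $a_r$ now indicates a burst.

A policy for the block problem defines a *frame policy* for (2). It is restarted every $H$ slots and sees only the reports of its own bursts in the current frame. In addition, the pair transmits in each of the first $F$ and the last $F$ slots of every frame, and samples at the start of both stretches.

**Theorem 2.** *There is an absolute constant $C_0\ge30$ with the following property. Let $0<\epsilon\le1$ and $k=\lceil C_0/\epsilon\rceil$. For all $q,f_s,f_r$ and every i.i.d. delay distribution, the LP (7) is feasible and has at most $\exp\big(O(\epsilon^{-7}\ln^5(2/\epsilon))\big)$ variables, with an absolute implied constant. An optimal vertex yields a mixture $\pi_\epsilon$ of at most three deterministic frame policies that satisfies both constraints in (2), and*
$$\Delta(\pi_\epsilon)\le(1+\epsilon)\Delta^*.$$

The proof is in Appendix B.

Next, we construct an explicit policy for delays with finite mean $\bar d$. We first recall what we need from [2]. Let $W\in\mathbb N$ and $R\in\mathbb N\cup\{\infty\}$. Let $G$ be geometric on $\{1,2,\dots\}$ with parameter $q$, and define
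$$V=1+((G-1)\bmod R),\qquad\ell=\mathbb E(W-V)^++1/q.$$
For $R=\infty$, we read $V=G$ and $\lceil G/R\rceil=1$. Under instantaneous feedback, the $(W,R)$ policy has transmission rate $1/(q\ell)$ and sampling rate $\mathbb E\lceil G/R\rceil/\ell$. Its average age $\Delta_0(W,R)$ is the expected sum of the ages between consecutive deliveries, divided by $\ell$. By [2, Theorem 9], a feasible mixture of at most three such policies has average age $\Delta_0^*$.

We define a policy $\pi_{\rm ex}$ in two cases.

*Case $q^2\bar d\Delta_0^*\ge1$:* Put $u=(\bar d\Delta_0^*)^{-1/2}\le q$ and $\tau=(1+u\bar d)/\eta$. Sample in the slots $1+\lfloor j\tau\rfloor$, $j\ge0$. While the stored packet is unacknowledged, send it with probability $u/q$ in each slot.

*Case $q^2\bar d\Delta_0^*<1$:* Draw $(W,R)$ from the optimal mixture of [2], and alternate between active and idle phases. An active phase transmits in every slot, and samples in its first slot and every $R$ slots thereafter. It ends when an ACK for one of its own transmissions arrives.

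Write the length of the active phase as $G+D$, where $G$ is the index of its first success. The pair observes $G+D$ and the largest acknowledged index $G^a\ge G$. It draws $(\hat G,\hat D)$ from the conditional distribution of $(G,D)$ given these two observations, and computes $\hat V$ from $\hat G$ as above. It then idles for $(W-\hat V)^++Y$ slots. Here $Y$ is drawn independently, takes values in two consecutive nonnegative integers, and has mean $q\bar d\ell-\mathbb ED$. This mean is nonnegative, since $\mathbb ED\le\bar d$ and $q\ell\ge1$.

When $\bar d=0$, the policy $\pi_{\rm ex}$ is the optimal policy of [2].

**Theorem 3.** *For i.i.d. delays with finite mean $\bar d$, the policy $\pi_{\rm ex}$ satisfies both constraints in (2), and*
$$\sqrt{\Delta_0^*}\le\sqrt{\Delta^*}\le\sqrt{\Delta(\pi_{\rm ex})}\le\sqrt{\Delta_0^*}+\sqrt{\bar d}.\tag{8}$$
*In particular, $\Delta(\pi_{\rm ex})\le(1+\sqrt{2\eta\bar d})^2\Delta^*$.*

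The proof is in Appendix C. The next theorem shows that no policy admits a smaller universal coefficient of $\sqrt{\bar d}$ in (8).

**Theorem 4.** *For an integer $k\ge2$, let $q=k^{-3}$ and $f_s=qf_r=1/(2k^6)$. Let the delays be geometric on $\{0,1,\dots\}$ with mean $\bar d=k^2$. Then, as $k\to\infty$,*
$$\sqrt{\Delta^*}\ge\sqrt{\Delta_0^*}+\big(1-O(1/k)\big)\sqrt{\bar d}.$$

The proof is in Appendix D.

## IV. Conclusion

We studied age minimization under separate sampling and transmission constraints, with i.i.d. feedback delays of known distribution. Mixtures of at most three deterministic policies are exactly optimal for bounded delays. For general i.i.d. delays, such mixtures come within $1+\epsilon$ of the optimum through an LP whose size is bounded in terms of $\epsilon$. A mean delay $\bar d$ raises the square root of the optimal age by at most $\sqrt{\bar d}$, and the coefficient is sharp. We have not obtained an LP of size polynomial in $1/\epsilon$, and our results do not cover correlated delays.

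## Appendix A: Proofs of Lemma 1 and Theorem 1

### A. Proof of Lemma 1

A pair with instantaneous feedback can delay its own reports, so $\Delta^*\ge\Delta_0^*$. The two lower bounds on $\Delta_0^*$ follow from [2, Theorems 1 and 8].

Under $\pi_0$, the distance from slot $t$ back to the last success has mean at most $4/\eta$. So does the distance from that success back to the last sample. Hence $\Delta(\pi_0)\le8/\eta$. The rates of $\pi_0$ are $\eta/4\le f_s/4$ and $\eta/(4q)\le f_r/4$. ∎

### B. Proof of Theorem 1

*Step 1: The cost $\psi$ is exact for regular policies.* Let $e(t)=\mathbb E(v_1(t)-B)^+$. If $v_1(t)<B$, then $v_1(t+1)\le B$. If $v_1(t)\ge B$, then $v_c(t)\ge B$, so a packet is sent, and a success gives $v_1(t+1)\le K<B$. Therefore
$$e(t+1)=p\big(e(t)+\mathbb P(v_1(t)\ge B)\big).$$
It follows that $e(t)$ is bounded, and that
$$\mathbb E[v_1(t)-\psi(v_1(t))]=e(t)-\frac pq\,\mathbb P(v_1(t)\ge B)=\frac{e(t)-e(t+1)}q.$$
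The right side telescopes. Thus, the expected averages of $v_1(t)$ and $C(x(t))$ over $T$ slots differ by $O(1/T)$.

*Step 2: Making a policy regular.* Given $\pi$, let $\pi'$ run $\pi$ internally, passing it only the reports of the transmissions that $\pi$ requests. The policy $\pi'$ performs all actions of $\pi$ and adds those that regularity requires. Call a slot *forced* if something is added in it. By (P1), $v_1^{\pi'}\le v_1^\pi$ at all times.

We claim that, given the information of $\pi'$ in a forced slot $t$, the mean of $v_1^\pi(t+1)-v_1^{\pi'}(t+1)$ is at least $qK$.

- Suppose $v_2^{\pi'}(t)\ge K$. Then $\pi$ does not both sample and transmit, so $v_1^\pi(t+1)\ge K+1$. With probability $q$, we have $v_1^{\pi'}(t+1)=1$.
- Otherwise, $v_c^{\pi'}(t)\ge B$ and $\pi$ does not transmit. At most $d_{\max}$ transmissions are pending. By (P2), with probability at least $qp^{d_{\max}}$, all of them have failed and $Z(t)=1$. On this event, $v_1^\pi(t+1)\ge B+1$ and $v_1^{\pi'}(t+1)\le K$. The claim follows from (3).

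Choose a sequence of horizons along which the expected state-action frequencies of $\pi'$ converge to some $y$, and the expected fraction of forced slots converges to some $\phi$. Then $y$ satisfies the equality constraints of (4). Its two rates are at most $\nu_s(\pi)+\phi$ and $\nu_r(\pi)+\phi$. By Step 1 and the claim,
$$\sum_{x,a}C(x)\,y(x,a)\le\Delta(\pi)-qK\phi.\tag{9}$$

*Step 3: The LP value is at most $\Delta^*$.* Apply Step 2 to $\pi_0$, obtaining $y_0$ and $\phi_0$. Costs are nonnegative, so (9) gives $\phi_0\le8/(\eta qK)\le\eta/4$. Thus, $y_0$ uses at most half of each budget and costs at most $8/\eta$.

Now let $\pi$ be feasible, with $y$ and $\phi$ as in Step 2, and put $\theta=2\phi/(\eta+2\phi)$. For $f\in\{f_s,f_r\}$, we have $f\ge\eta$, and hence
$$(1-\theta)(f+\phi)+\theta f/2\le f.$$
So $(1-\theta)y+\theta y_0$ is feasible for (4). Its cost is at most
$$\Delta(\pi)-qK\phi+16\phi/\eta^2\le\Delta(\pi).$$

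*Step 4: Attaining the LP value.* Let $\mathcal P$ be the polytope defined by $y\ge0$ and the equalities in (4). There are only two further constraints, so an optimal vertex of (4) lies in a face of $\mathcal P$ of dimension at most two. By Carathéodory's theorem, it is a convex combination of at most three vertices of $\mathcal P$.

Let $y$ be a vertex of $\mathcal P$. In each state of positive mass, choose one action of positive mass. By the balance equations, these states form a closed set under the chosen rule. The stationary distribution on one of its recurrent classes gives a point of $\mathcal P$ whose support lies within that of $y$. Since $y$ is a vertex, this point equals $y$.

To implement the rule, start its memory in a state of this class, as though a history leading to that state had occurred before slot 1. Give the imagined pending reports any fixed outcomes and delays of positive probability. The memory stays in the class, and after $d_{\max}$ slots it evolves as the Markov chain of the rule. Thus, the rates are those of $y$, and by Step 1, the average age in the imagined system is the cost of $y$.

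The real age is no larger, because all imagined packets were generated in slots $s\le0$. Selecting among these at most three policies at $t=1$ therefore gives a feasible policy whose average age is at most the LP value. Together with Step 3, this proves the theorem. ∎

## Appendix B: Proof of Theorem 2

All implied constants below are absolute. From (5), (6) and $\eta\le q$, we have
$$L\le k,\quad F\le\frac{2L}q,\quad p^F\le k^{-7},\quad\Big\lceil\frac Fm\Big\rceil\le4kLJ,\quad n\le32k^7L^4,\quad\frac{kL}\eta\le H\le\frac{2kL}\eta.\tag{10}$$
Each stage of (7) has at most $\big(3((nk)^6+2)\big)^n$ states, which gives the stated size.

Steps 1–4 turn a nearly optimal policy for (2) into a feasible point of (7) of cost at most $\Delta^*+O(1/(k\eta))$. Step 5 turns a solution of (7) into a policy for (2).

*Step 1: Restriction to $H$ slots.* Take a feasible policy with average age at most $\Delta^*+1/k$, and replace it by $\pi_0$ with probability $10/k$. By Lemma 1, the mixture uses at most a fraction $1-7.5/k$ of each budget.

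Divide a sufficiently long initial horizon into windows of $H$ slots, and choose one uniformly. Let $\pi_1$ simulate the slots before that window privately and then play the window on the real channel. Starting from age 1 can only lower the age. Thus, $\pi_1$ is an $H$-slot policy with expected average age at most $\Delta^*+O(1/(k\eta))$. Its expected numbers of samples and transmissions are at most $(1-6/k)f_sH$ and $(1-6/k)f_rH$.

*Step 2: Limiting the packets and attempts.* Cut the $H$ slots into intervals of length $h=\lceil1/(k\eta)\rceil$, the last of which may be shorter. By (10), there are at most $J$ intervals.

Let $\pi_2$ run $\pi_1$ internally but keep only the first sample of each interval. It makes only the first $F$ requested transmissions of each kept packet, and none before the first sample. For each omitted transmission, it gives $\pi_1$ a privately drawn outcome and delay.

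With probability at least $1-Jp^F$, no kept packet fails $F$ times. On this event, consider any success of $\pi_1$ that carries a packet sampled within the window. By then, $\pi_2$ has delivered the kept packet from the same interval. Hence $v_1^{\pi_2}(t)\le v_1^{\pi_1}(t)+h-1$ for all $t$.

Ages are at most $H$, so the expected average age grows by at most $h-1+Jp^FH=O(1/(k\eta))$. Resource use does not grow.

*Step 3: Simulation in the block problem.* Call the slots of $\pi_2$ *virtual*. Split the transmissions of each of its packets into consecutive *batches* of $m$, where the last batch may be incomplete. By (10), there are at most $M$ batches, and at most $J$ of them are incomplete. Let $t_i$ be the virtual slot in which batch $i$ begins.

A block policy $\pi_3$ executes batch $i$ as $m$ consecutive real transmissions from a slot $s_i$ onward. It samples in slot $s_i$ if the batch is the first of its packet. The $j$th real transmission of the batch supplies the outcome and the delay of the $j$th virtual one, and unused outcomes are ignored.

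Put $\delta_0=0$ and $\delta_i=s_i-t_i$. We let $s_i$ be the first slot that starts a block and satisfies
$$s_i\ge t_i+\delta_{i-1}+2(b-1),\qquad s_i\ge s_{i-1}+m\ \ (\text{if }i>1).\tag{11}$$
Since $m$ and $b$ are powers of two, each batch consists of $m/\beta$ bursts in consecutive blocks. Actions after slot $H$ are discarded.

We check that $\pi_3$ is causal. The lags $\delta_i$ are nondecreasing. Hence a transmission in virtual slot $t$ that belongs to one of the first $i-1$ batches is made by real slot $t+\delta_{i-1}$. Its report is released at most $2(b-1)$ slots after its arrival.

So, at a block start $s$ after batch $i-1$, the policy holds every report from these batches that $\pi_2$ receives before virtual slot $s-\delta_{i-1}-2(b-1)$. It can run $\pi_2$ up to that slot or up to $t_i$, whichever comes first, and thereby decide whether $s=s_i$. Since $s_i$ is determined by the past, each batch receives fresh i.i.d. outcomes and delays. The virtual run therefore has the distribution of $\pi_2$.

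If batch $i-1$ is complete, then $t_i\ge t_{i-1}+m$, and the second condition in (11) follows from the first. In this case, and for $i=1$, we get $\delta_i-\delta_{i-1}\le3(b-1)$. After an incomplete batch, this bound grows by at most $m-1$. Hence every virtual success takes effect in the block problem at most
$$\Lambda=3M(b-1)+J(m-1)+b-1\le\frac5{k\eta}$$
slots later, with a packet that is at least as fresh.

Thus, $\hat v(t)\le v_1^{\pi_2}(t-\Lambda)+\Lambda$ for $t>\Lambda$, and $\hat v(t)\le\Lambda$ otherwise. The average age grows by at most $\Lambda$. No samples are added, and at most $J(m-1)\le1/(kq)\le f_rH/k$ transmissions are added.

*Step 4: Reducing the observations.* First define the statuses with NACK counts, whatever the value of $\beta$. By (P2), applied to the unreleased reports, the conditional cost and transition probabilities given everything known to $\pi_3$ depend only on the state and the action. Hence some randomized Markov policy $\pi_4$ has the same state-action marginals as $\pi_3$, as in [15, Theorem 5.5.1]. If $\beta\le(nk)^6$, these marginals are the required feasible point of (7).

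Now let $\beta>(nk)^6$. Then $q\beta\le2q(m-1)\le1$. Merge all classes $c\ge n$ into class $n$, and draw the outcomes and delays of a potential burst in advance for every block.

For one burst, let $N_c$ count its transmissions of class at most $c$, and write $N=(N_0,\dots,N_n)$. Let $\Theta$ be the least class of a successful transmission, with $\Theta=n+1$ if there is none. Once the classes up to $c$ are released, the status is "acknowledged" if $\Theta\le c$, and is $N_c$ otherwise. Moreover, $\hat v$ depends only on the actions and the variables $\Theta$.

We have $\mathbb P(\Theta>c\mid N)=p^{N_c}$. The map $j\mapsto p^j$ is $q$-Lipschitz on the nonnegative integers, $\operatorname{Var}N_c\le\beta/4$, and $N_n=\beta$. So the total variation distance between the distribution of $(N,\Theta)$ and the product of its marginals is at most
$$\sum_{c=0}^{n-1}\mathbb E\big|p^{N_c}-\mathbb Ep^{N_c}\big|\le\frac{nq\sqrt\beta}2\le\frac n{\sqrt\beta}.$$
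Over all $n$ blocks, the distance is at most $n^2/\sqrt\beta\le1/(nk^3)$.

Run $\pi_4$ with the true acknowledgments but with a privately drawn independent copy of each $N$. This policy needs only the two-valued statuses. Its expected average age changes by at most $H/(nk^3)=O(1/(k\eta))$. Its expected number of samples changes by at most $k^{-3}\le f_sH/k$, and that of transmissions by at most $\beta k^{-3}\le f_rH/k$. Its state-action marginals are therefore feasible for (7).

In both cases, the value $\Delta_{\rm LP}$ of (7) satisfies
$$\Delta_{\rm LP}\le\Delta^*+O(1/(k\eta)).\tag{12}$$

*Step 5: Returning to the infinite horizon.* Without its two budget constraints, (7) describes the convex hull of the state-action marginals of the deterministic Markov policies. As in Step 4 of Appendix A, an optimal vertex of (7) is a mixture of at most three of them. Let $\pi_\epsilon$ be the corresponding mixture of frame policies.

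The two added stretches cost at most $2\le4f_sH/k$ samples and $2F\le4f_rH/k$ transmissions per frame. Thus, $\pi_\epsilon$ is feasible.

Let $1+e_i$ be the age in the first slot of frame $i$, so that $e_1=0$. If the closing stretch contains a success, then $e_{i+1}\le F$. Otherwise, $e_{i+1}\le e_i+H$. The channel in frame $i$ is independent of $e_i$. Hence
$$\sup_i\mathbb Ee_i\le\frac{F+Hp^F}{1-p^F}=O(L/\eta).$$

By (P1), the true age in frame $i$ is at most $\hat v+e_i$, and it is at most $\hat v$ after the first success in the opening stretch. The expected number of slots of the frame not preceded by such a success is at most $1/q+Hp^F=O(1/\eta)$, independently of $e_i$. Therefore
$$\Delta(\pi_\epsilon)\le\Delta_{\rm LP}+O\Big(\frac L{\eta^2H}\Big)\le\Delta^*+O\Big(\frac1{k\eta}\Big)\le\big(1+O(1/k)\big)\Delta^*,$$
by (10), (12) and Lemma 1. Taking $C_0$ large enough completes the proof. ∎

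## Appendix C: Proof of Theorem 3

By Lemma 1, it suffices to prove feasibility and the last inequality in (8).

**Case 1: $q^2\bar d\Delta_0^*\ge1$.** The sampling rate is $1/\tau\le f_s$. On average, a packet is sent at most $1/q$ times up to its first success, and at most $\bar du/q$ further times before that success is acknowledged. The transmission rate is thus at most $(1+u\bar d)/(q\tau)=\eta/q\le f_r$.

The age would be unchanged if acknowledged packets were also sent with probability $u/q$. Successes would then occur independently with probability $u$ per slot. The sampling intervals are at most $\lceil\tau\rceil$, so the long-run average of $s-\sigma(s)$ is at most $\tau/2$. Using $1/(2\eta)\le\Delta_0^*$, we obtain
$$\Delta(\pi_{\rm ex})\le\frac1u+\frac\tau2\le\frac1u+(1+u\bar d)\Delta_0^*=\Delta_0^*+2\sqrt{\bar d\Delta_0^*}.$$

**Case 2: $q^2\bar d\Delta_0^*<1$.** Put $\kappa=q\bar d$. Since $\Delta_0^*\ge1/q$, we have
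$$\kappa\le1,\qquad\bar d\le\Delta_0^*,\qquad\kappa\Delta_0^*\le\sqrt{\bar d\Delta_0^*}.\tag{13}$$
Fix $(W,R)$. The variable $D$ is independent of $G$, and is at most the delay of the first success. For integers $j\ge0$,
$$\mathbb P(D>j)=\mathbb P(d(1)>j)\prod_{i=0}^{j-1}\big(1-q\,\mathbb P(d(1)\le i)\big)\le\mathbb P(d(1)>j)\,e^{\kappa-qj}.$$
Since $je^{\kappa-qj}\le1/q\le\ell$, it follows that
$$\mathbb E[D(D-1)]=2\sum_{j\ge0}j\,\mathbb P(D>j)\le2\bar d\ell.\tag{14}$$
By construction, $(\hat G,\hat D)$ has the distribution of $(G,D)$. Also, $\hat G+\hat D=G+D$ and $\hat G\le G^a$ almost surely.

*Rates.* A cycle is an active phase together with the following idle phase. The cycles are i.i.d. with mean length $(1+\kappa)\ell$. Each has $\mathbb E[G+D]\le(1+\kappa)/q$ transmissions on average.

For finite $R$, write an integer $j\ge0$ as $iR+j'$ with $0\le j'<R$. The probability mass function of $V$ is decreasing, so
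$$\mathbb E\lceil(G+j)/R\rceil-\mathbb E\lceil G/R\rceil=i+\mathbb P(V>R-j')\le j/R.$$
Since $\mathbb E\lceil G/R\rceil\ge1/(qR)$, a cycle has at most $(1+\kappa)\mathbb E\lceil G/R\rceil$ samples on average. For $R=\infty$, it has one sample. Thus, neither rate exceeds that of the $(W,R)$ policy under instantaneous feedback, and the mixture is feasible.

*Age.* Let $S_i$ be the generation slot of the packet sent in position $\hat G_i$ of active phase $i$, and put $Q_i=\hat V_i+\hat D_i$. The first slot after this phase is $S_i+Q_i$. From that slot on, $v_1(t)\le t-S_i$, because $\hat G_i\le G_i^a$. Moreover, $S_{i+1}-S_i=X_i+U_i$, where
$$X_i=\max\{W,\hat V_i\}+\hat G_{i+1}-\hat V_{i+1},\qquad U_i=\hat D_i+Y_i.$$
For a geometric $G$, the variables $V$ and $G-V$ are independent. Hence $X_i$, $U_i$ and $Q_{i+1}$ are independent, with $\mathbb EX_i=\ell$ and $\mathbb EU_i=\kappa\ell$.

The sum of the ages between the ends of active phases $i$ and $i+1$ is at most $\binom{X_i+U_i+Q_{i+1}}2-\binom{Q_i}2$. This bound is independent of the cycles before $i$. By Wald's identity and the elementary renewal theorem, the average age $\Delta'$ of this component satisfies
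$$\Delta'\le\mathbb EV+\bar d+\frac{\mathbb E[(X+U)(X+U-1)]}{2(1+\kappa)\ell}.\tag{15}$$
With zero delay, the bound on the sum is an equality. Writing $\xi=\mathbb E[X(X-1)]$, we thus have $\Delta_0(W,R)=\mathbb EV+\xi/(2\ell)$.

Since $Y$ takes two consecutive values, $\mathbb E[Y(Y-1)]\le(\mathbb EY)^2$. By (14), $\mathbb E[U(U-1)]\le2\bar d\ell+\kappa^2\ell^2$. Using $\ell^2\le\xi+\ell$, the numerator in (15) is at most
$$\xi+(2\kappa+\kappa^2)\ell^2+2\bar d\ell\le(1+\kappa)^2\xi+(2\kappa+\kappa^2)\ell+2\bar d\ell.$$
As $\mathbb EV\ge1$, this gives
$$\Delta'\le\mathbb EV+\kappa+(1+\kappa)\frac{\xi}{2\ell}+2\bar d\le(1+\kappa)\Delta_0(W,R)+2\bar d.$$
Averaging over the mixture and using (13), we conclude that
$$\Delta(\pi_{\rm ex})\le(1+\kappa)\Delta_0^*+2\bar d\le\Delta_0^*+2\sqrt{\bar d\Delta_0^*}+\bar d.\qquad∎$$

## Appendix D: Proof of Theorem 4

Put $g=2k^6$, $w=k^5$ and $\rho=\bar d/(\bar d+1)$. With instantaneous feedback, sampling every $g$ slots and sending each packet until it succeeds or is replaced is feasible. Hence
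$$\Delta_0^*\le g/2+1/q=k^6+k^3.\tag{16}$$

Fix a feasible policy for the delayed system, and make it idle after slot $T$. Consider one of its packets, and condition on the information of the pair when that packet is sampled. Number the slots $j=0,1,\dots$ from that time, and define the following variables.

- $a_j$ indicates a transmission of this packet in slot $j$.
- $N_j$ counts its pending transmissions at the start of slot $j$.
- $I_j$ indicates that it has not been delivered before slot $j$.

With all sums taken over $0\le j<w$, let
$$S_0=\mathbb E\sum I_j,\qquad S_1=\mathbb E\sum I_jN_j,\qquad S_2=\mathbb E\sum I_jN_j(N_j-1),$$
$$A_0=\mathbb E\sum I_ja_j,\qquad A_1=\mathbb E\sum I_ja_jN_j.$$

*Step 1: Fast delivery requires overlapping transmissions.* We show that
$$S_0+A_1\ge2k^4\big(1-O(1/k)\big).\tag{17}$$
The delays are memoryless. Thus, given the past and $a_j$, the count $N_{j+1}$ is Binomial$(N_j+a_j,\rho)$, independently of the channel. Hence
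$$\mathbb E[I_{j+1}N_{j+1}]=\rho\,\mathbb E[I_j(N_j+pa_j-qa_jN_j)],$$
$$\mathbb E[I_{j+1}N_{j+1}(N_{j+1}-1)]\le\rho^2\,\mathbb E[I_j(N_j(N_j-1)+2a_jN_j)].$$
Sum these over $j<w$. Using $N_0=0$, $\mathbb EN_w\le\bar d$ and $2\rho^2/(1-\rho^2)\le\bar d$, we get
$$S_1\ge\bar d(pA_0-qA_1)-\bar d(\bar d+1),\qquad S_2\le\bar dA_1.\tag{18}$$

We may assume $S_0+A_1\le2k^4$. Then $qA_0=1-\mathbb EI_w\ge1-S_0/w\ge1-2/k$, and (18) gives $S_1\ge k^5(1-O(1/k))$. By the Cauchy–Schwarz inequality, $S_1^2\le S_0(S_2+S_1)$. Therefore
$$k^2S_0A_1\ge S_1(S_1-S_0)\ge k^{10}\big(1-O(1/k)\big).$$
Since $S_0+A_1\ge2\sqrt{S_0A_1}$, this proves (17).

*Step 2: Overlapping transmissions waste the budget.* Let $\Gamma=\sum_{j\ge0}I_j$. This is the age of the packet just after its first delivery, and $\Gamma=\infty$ if it is never delivered.

Given the information of the pair in slot $j$, the probability that $I_j=1$ is $p^{N_j}$ if the packet is unacknowledged, and zero otherwise. Since $1-p^N\ge qNp^N$, we have $\mathbb E[a_j(1-I_j)]\ge q\,\mathbb E[a_jN_jI_j]$. Also, $q\,\mathbb E\sum_{j\ge0}a_jI_j=\mathbb P(\Gamma<\infty)$. Thus
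$$q\,\mathbb E\sum_{j\ge0}a_j\ge\mathbb P(\Gamma<\infty)+q^2A_1.\tag{19}$$

*Step 3: Summing over the packets.* Let $\Phi(v)=\sum_{i\ge v}(g-i)^+$, with $\Phi(\infty)=0$. This function is convex and nonincreasing. Put $\lambda=\Phi(w)$ and $\gamma=(\Phi(0)-\lambda)/w$. Then
$$\Phi(\Gamma)-\lambda\mathbf 1_{\{\Gamma<\infty\}}\le\gamma(w-\Gamma)^+,$$
and the right side has mean $\gamma(w-S_0)$.

Both $\gamma$ and $\lambda q^2$ equal $g(1-O(1/k))$. By (17) and (19), there is an absolute constant $C_1$ such that
$$\mathbb E\Big[\Phi(\Gamma)-\lambda q\sum_{j\ge0}a_j\Big]\le\gamma w-\gamma S_0-\lambda q^2A_1\le\mu,\qquad\mu:=\gamma w-g(2k^4-C_1k^3).\tag{20}$$
For large $k$, we have $\mu>0$.

While a packet is the freshest one at the monitor, the monitor's ages are distinct integers not less than its $\Gamma$. Allowing for the initial packet, we obtain
$$\sum_{t=1}^T(g-v_1(t))\le\Phi(1)+\sum_{\text{packets}}\Phi(\Gamma).$$
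Take expectations, apply (20) to each packet, divide by $T$, and let $T\to\infty$. The two constraints give
$$g-\Delta(\pi)\le\lambda qf_r+\mu f_s=\frac{\lambda+\mu}g=\frac{g+1}2-2k^4+C_1k^3.$$
Thus, $\Delta^*\ge k^6+2k^4-O(k^3)$, and so $\sqrt{\Delta^*}\ge k^3+k-O(1)$. By (16), $\sqrt{\Delta_0^*}\le k^3+1/2$. Since $\sqrt{\bar d}=k$, the theorem follows. ∎

## References

[1] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus. Age of information: An introduction and survey. *IEEE Journal on Selected Areas in Communications*, 39(5):1183–1210, 2021.

[2] S. Banerjee and S. Ulukus. Fundamental tradeoffs in sampling, transmission and information freshness: Instantaneous feedback. arXiv:2611.21547, 2026.

[3] J. Gong, J. Zhu, X. Chen, and X. Ma. Sleep, sense or transmit: Energy-age tradeoff for status update with two-threshold optimal policy. *IEEE Transactions on Wireless Communications*, 21(3):1751–1765, 2022.

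[4] S. Banerjee and S. Ulukus. Equidistant-sample or wait-and-sample to minimize age under sampling constraint? In *IEEE ICC*, 2025.

[5] E. T. Ceran, D. Gündüz, and A. György. Average age of information with hybrid ARQ under a resource constraint. *IEEE Transactions on Wireless Communications*, 18(3):1900–1913, 2019.

[6] S. Banerjee and S. Ulukus. Fundamental tradeoffs in sampling, transmission and information freshness: Delayed feedback. arXiv:2611.36546, 2026.

[7] J. Pan, A. M. Bedewy, Y. Sun, and N. B. Shroff. Optimal sampling for data freshness: Unreliable transmissions with random two-way delay. *IEEE/ACM Transactions on Networking*, 31(1):408–420, 2023.

[8] S. Liyanaarachchi and S. Ulukus. The role of early sampling in age of information minimization in the presence of ACK delays. arXiv:2308.07905, 2023.

[9] C.-C. Wang. How useful is delayed feedback in AoI minimization: A study on systems with queues in both forward and backward directions. In *IEEE ISIT*, 2022.

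[10] M. Moltafet, M. Leinonen, M. Codreanu, and R. D. Yates. Status update control and analysis under two-way delay. arXiv:2208.06177, 2022.

[11] Y. Ji, Y. Lu, X. Xu, and X. Huang. Age-optimal packet scheduling with resource constraint and feedback delay. *IEEE Transactions on Communications*, 2024.

[12] Y. Zhu, Y.-H. Lo, Y. Lin, and Y. Zhang. Age of information for constrained scheduling with imperfect feedback. arXiv:2512.02332, 2025.

[13] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[14] A. Bhalgat, A. Goel, and S. Khanna. Improved approximation results for stochastic knapsack problems. In *ACM-SIAM SODA*, 2011.

[15] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley & Sons, 1994.
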